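# MINIMAX ESTIMATION OF AN INTEGRATED SQUARED REGRESSION FUNCTION FROM A LATIN HYPERCUBE SAMPLE

Claude

*Autonomous unpublished manuscript*

We determine how well the integral of a squared univariate regression function can be estimated from one Latin hypercube sample of size $n$, in a fixed dimension $d\ge2$. Suppose that the conditional second moment of the response is at most $S$ and that the $L_2$ modulus of continuity of the regression function is at most $Lh^\alpha$, $0<\alpha\le1/2$. The minimax mean squared error is asymptotic to $S^2/n$ if $\alpha>1/4$, is of order $1/n$ if $\alpha=1/4$, and is asymptotic to $L^4n^{-4\alpha}/16$ if $\alpha<1/4$. In the last case simple random sampling gives a faster rate. For $\alpha>1/4$ we also show that the variance found by Loh (1994) is the local asymptotic minimax bound when only the responses and the input of interest are recorded. If all inputs are recorded, an asymptotically minimax estimator can have risk $o(1/n)$ at every fixed function in the class.

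*AMS subject classifications.* Primary 62G05; secondary 62D05, 62C20, 62G20.

*Key words and phrases.* Information bound, Latin hypercube sampling, minimax constant, quadratic functional, Sobol' index.

## 1 Introduction

A Latin hypercube sample [McKay, Beckman and Conover (1979)] places $n$ points in the unit cube so that each coordinate visits each stratum $I_i=[(i-1)/n,i/n)$ exactly once. To be specific, fix $d\ge2$ and suppose that

(i) $\pi_1,\dots,\pi_d$ are uniform random permutations of $\{1,\dots,n\}$,

(ii) $\eta_{ij}$, $1\le i\le n$, $1\le j\le d$, are uniform on $[0,1)$, and

(iii) all of these are independent.

The design point $X_i$ has coordinates $(\pi_j(i)-1+\eta_{ij})/n$, and the response is $Y_i=f(X_i)$. We single out the $k$th coordinate and write $x=(u,z)$ with $u=x_k$, and likewise $X_i=(U_i,Z_i)$. The quantity to be estimated is

$$\theta=\theta(f)=\int_0^1g^2(u)\,du,\qquad g(u)=\int f(u,z)\,dz .$$

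By Stein (1987), such integrals enter the asymptotic variance of the Latin hypercube sample mean. Also $\theta-(\int f)^2$ is the numerator of a first-order Sobol' index.

Owen (1992) obtained root-$n$ estimators of $\theta$ for Lipschitz $g$. Loh (1994) considered the class $\mathcal F_{\alpha,M}$, $0<\alpha\le1$, defined by

$$\sup_u\int f^4(u,z)\,dz\le M,\qquad |g(u)-g(v)|\le M|u-v|^\alpha .$$

His main theorem expands the mean squared error of a nearest neighbour estimator with window $m_n\to\infty$. The expansion has an explicit term of order $1/n$ and a remainder $O((m_n/n)^{4\alpha})+o(1/n)$, so it gives the root-$n$ rate when $\alpha>1/4$. His lower bound concerns i.i.d. samples. It does not say whether the threshold, the remainder or the variance is optimal for Latin hypercube samples.

This article addresses these three questions. Section 2 gives a finite sample risk expansion that needs only a bounded conditional second moment and measures smoothness in $L_2$. Section 3 finds the minimax rate over classes defined by an $L_2$ modulus of continuity, and the exact constant on both sides of the threshold $1/4$. It also gives the minimax rate over every $\mathcal F_{\alpha,M}$. Section 4 derives the information bound for the observations used by Loh, namely

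$$\{U_i,Y_i:1\le i\le n\},\tag{1}$$

and shows that, above the threshold, the bound can be beaten at each fixed $f$ if the $Z_i$ are also used. Proofs are collected in the Appendix.

REMARK. For i.i.d. samples, efficient estimators of $\theta$ are given by Da Veiga and Gamboa (2013), Klein and Rochet (2023) and Dette and Han (2026). The threshold $1/4$, kernel statistics with the diagonal removed, and lower bounds from randomly signed bumps go back to work on density functionals; see Bickel and Ritov (1988). The order $n^{-4\alpha}$ is familiar from variance estimation on a regular grid [Wang, Brown, Cai and Levine (2008)]. For random designs see Robins, Li, Tchetgen and van der Vaart (2008) and Aronow and Lopatto (2026). Zhang and Chen (2026) study Latin hypercubes within nested and pick-freeze schemes, where values of $u$ are repeated. We know of no earlier minimax or information bound for $\theta$ from a single Latin hypercube sample.

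## 2 A class of kernel estimators with a gap

Relabel the sample so that $U_i\in I_i$. The $U_i$ are then independent, and $Z_1,\dots,Z_n$ is a $(d-1)$-dimensional Latin hypercube sample independent of them. Throughout, $\|\cdot\|$ is the $L_2$ norm on the cube and $C$ denotes constants depending only on $d$.

For a real number $m>0$ with $h=(1+m)/n\le1/2$, define

$$\hat\theta_{n,m}=n^{-2}\sum_{i\ne j}K(U_i-U_j)Y_iY_j,\qquad K(t)=\frac n{2m}\,1\{1/n\le\operatorname{dist}(t,\mathbb Z)\le h\}.\tag{2}$$

The gap in $K$ excludes all pairs of values from the same stratum, which the design never produces. At larger distances, pairs of design values have constant intensity. We allow $m<1$, and it is the choice $m\to0$ that gives the sharp constant for rough $g$.

Let $\mathcal G_S$ be the set of measurable $f$ with $\sup_u\int f^2(u,z)\,dz\le S$, and put

$$\omega_f^2(h)=\sup_{0\le t\le h}\int_0^{1-t}[g(u+t)-g(u)]^2du .$$

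For a nondecreasing function $\Omega$, let $\mathcal G_{S,\Omega}=\{f\in\mathcal G_S:\omega_f\le\Omega\text{ on }(0,1]\}$. This class contains $\mathcal F_{\alpha,M}$ when $S=M^{1/2}$ and $\Omega(h)=Mh^{\min(\alpha,1/2)}$. It also admits discontinuous $g$ and infinite fourth moments.

Write $r=f-g$ and $G=2gr$. With conditional expectations taken under Lebesgue measure, set

$$\sigma^2(f)=\|G\|^2-\sum_{j\ne k}\|E(G\mid x_j)\|^2,\qquad \sigma_n^2(f)=\|G\|^2-\sum_{j\ne k}\|E(G\mid\lfloor nx_j\rfloor)\|^2 .$$

Here $\|G\|^2=4(\int f^2g^2-\int g^4)$ is Loh's bound for i.i.d. samples, and $\sigma^2(f)$ is the limiting variance that he obtained under Latin hypercube sampling for continuous $f$. For each $f\in\mathcal G_S$ we have $\sigma_n(f)\to\sigma(f)$. Moreover $4g^2\int r^2dz\le(\int f^2dz)^2$, so that

$$\sigma_n^2(f)\le\|G\|^2\le S^2.\tag{3}$$

**Theorem 1** *Let $n\ge4$, $h=(1+m)/n\le1/2$ and $f\in\mathcal G_S$. Put*

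$$w=\omega_f^2(h)+4Sh,\qquad\beta=\tfrac12\iint K(u-v)[g(u)-g(v)]^2du\,dv .$$

*Then $0\le\beta\le w/2$ and*

$$E\Big\{\hat\theta_{n,m}-\theta+\beta-n^{-1}\sum_iG(X_i)\Big\}^2\le\frac{CS}n\Big(\frac Sm+w\Big).\tag{4}$$

*Furthermore, for every real $c$,*

$$\Big|\{E(\hat\theta_{n,m}+c-\theta)^2\}^{1/2}-\Big\{\frac{\sigma_n^2(f)}n+(c-\beta)^2\Big\}^{1/2}\Big|\le C\Big\{\frac Sn\Big(\frac Sm+w\Big)\Big\}^{1/2}.\tag{5}$$

**Corollary 1** *Suppose that $\Omega(h)=o(h^{1/4})$ as $h\to0$. Choose $m_n\to\infty$ so slowly that $n^{1/2}\{\Omega^2((1+m_n)/n)+m_n/n\}\to0$. Then, uniformly over $f\in\mathcal G_{S,\Omega}$,*

$$nE(\hat\theta_{n,m_n}-\theta)^2=\sigma_n^2(f)+o(1).$$

*For each such $f$, $n^{1/2}(\hat\theta_{n,m_n}-\theta)$ converges in distribution to $N(0,\sigma^2(f))$.*

Such a sequence $m_n$ always exists. If $\Omega(h)=Lh^\alpha$ with $\alpha>1/4$, one may take $m_n=\log n$.

REMARK. A uniform statement needs $\sigma_n^2$ rather than $\sigma^2$. Let $j\ne k$, and let $f=\pm M^{1/4}$ according as the fractional part of $nx_j$ is or is not below $p$. The leading term in Theorem 1 of Loh (1994) vanishes for these functions. However the $Y_i$ are i.i.d. two-point variables, so no estimator based on (1) has risk $o(1/n)$ uniformly in $p$. The uniformity asserted there thus requires a correction, which averaging over strata supplies.

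## 3 On the minimax risk

For a class $\mathcal F$, let $R_n(\mathcal F)=\inf_{\tilde\theta}\sup_{f\in\mathcal F}E(\tilde\theta-\theta)^2$. The infimum is over all estimators based on the complete data $\{X_i,Y_i:1\le i\le n\}$. The next theorem is our main result.

**Theorem 2** *Let $\Omega$ be positive and nondecreasing on $(0,1]$, with $\Omega(0+)=0$ and $\Omega^2(h)/h$ nonincreasing. Put $A_n=Sn^{-1/2}$ and $B_n=\Omega^2(1/n)/4$. Then as $n\to\infty$,*

$$(1-o(1))(A_n^2+B_n^2)^{1/2}\le R_n^{1/2}(\mathcal G_{S,\Omega})\le(1+o(1))(A_n^2+B_n^2)^{1/2}+CA_n^{2/3}B_n^{1/3}.\tag{6}$$

*The upper bound is achieved by $\hat\theta_{n,m}+c$, with $m$ and $c$ depending only on $n$, $S$ and $\Omega$. In addition, for $0<\alpha\le1$,*

$$R_n(\mathcal F_{\alpha,M})\ge(1-o(1))\Big\{\frac Mn+\frac{M^4n^{-4\alpha}}{64(1+2\alpha)^2}\Big\}.\tag{7}$$

*Both lower bounds hold for every design, fixed or random, that is chosen before the responses are seen and has exactly one $U_i$ in each stratum.*

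Thus $R_n(\mathcal G_{S,\Omega})=O(1/n)$ if and only if $\Omega(h)=O(h^{1/4})$, and $nR_n(\mathcal G_{S,\Omega})\to S^2$ if and only if $\Omega(h)=o(h^{1/4})$. Taking $\Omega$ to be a power gives the following.

**Corollary 2** *Let $\Omega(h)=Lh^\alpha$ with $0<\alpha\le1/2$, and write $R_n=R_n(\mathcal G_{S,\Omega})$.*

*(a) If $\alpha>1/4$, then $nR_n\to S^2$.*

*(b) If $\alpha=1/4$, then $S^2+L^4/16\le\liminf nR_n\le\limsup nR_n<\infty$.*

*(c) If $\alpha<1/4$, then $n^{4\alpha}R_n\to L^4/16$.*

*For Loh's classes, $nR_n(\mathcal F_{\alpha,M})\to M$ if $1/4<\alpha\le1$, and $R_n(\mathcal F_{\alpha,M})\asymp n^{-4\alpha}$ if $0<\alpha\le1/4$.*

We do not determine the exact constant in (b), or that for $\mathcal F_{\alpha,M}$ with $\alpha\le1/4$. By (5), the estimator $\hat\theta_{n,1}$ attains all these rates without knowledge of $S$ or $\Omega$.

REMARK. Loh's comparison with simple random sampling is reversed below the threshold. For an i.i.d. sample, average $Y_iY_j(2h)^{-1}1\{\operatorname{dist}(U_i-U_j,\mathbb Z)\le h\}$ over all $i\ne j$. On the class in Corollary 2, the absolute bias is at most $(L^2h^{2\alpha}+4Sh)/2$. Hoeffding's formula bounds the variance by $4S^2/n+S^2/\{n(n-1)h\}$. For $\alpha<1/4$, the choice $h=n^{-2/(1+4\alpha)}$ gives the familiar risk $O(n^{-8\alpha/(1+4\alpha)})$. By Theorem 2, every Latin hypercube design has minimax risk larger than this by a power of $n$.

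## 4 On the information bound under Latin hypercube sampling

Corollary 2 concerns the worst case. We now ask whether $\sigma^2(f)$ is optimal near a given $f\in\mathcal G_S$. Let $\mathcal N_\epsilon(f)$ consist of those $f^*\in\mathcal G_{3S}$ with $\|f^*-f\|\le\epsilon$ whose regression function $g^*$ is such that $g^*-g$ is bounded by $\epsilon$ and has Lipschitz constant at most $\epsilon$.

**Theorem 3** *For every $f\in\mathcal G_S$,*

$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\ \inf_{\tilde\theta}\sup_{f^*\in\mathcal N_\epsilon(f)}nE_{f^*}\{\tilde\theta-\theta(f^*)\}^2\ge\sigma^2(f),$$

*where the infimum is over estimators based on (1). If $\omega_f(h)=o(h^{1/4})$, equality holds, and it is attained by the estimator of Corollary 1 with $\Omega(h)=\omega_f(h)+h$.*

The difficulty is that the unobserved $Z_i$ make the responses dependent, so the i.i.d. theory does not apply.

In a computer experiment the $Z_i$ are usually available. They can then be used to fit a control variate, a standard device in Monte Carlo integration [see Portier and Segers (2019)]. Divide $[0,1)^d$ into $q^d$ equal cubes, where $q=\lceil\log n\rceil$. On each cube $a$, let $\check f$ equal $q^dn^{-1}\sum_iY_i1\{X_i\in a\}$, truncated to $[-q^d,q^d]$. Put

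$$\check g=\int\check f\,dz,\qquad\check G=2\check g(\check f-\check g),\qquad\check\theta_n=\hat\theta_{n,m_n}-n^{-1}\sum_i\check G(X_i).$$

**Theorem 4** *Under the conditions of Corollary 1,*

$$\limsup_{n\to\infty}\sup_{f\in\mathcal G_{S,\Omega}}nE(\check\theta_n-\theta)^2\le S^2,$$

*and $nE(\check\theta_n-\theta)^2\to0$ for every fixed $f\in\mathcal G_{S,\Omega}$.*

In particular, for $\alpha>1/4$ the estimator $\check\theta_n$ is asymptotically minimax over $\mathcal F_{\alpha,M}$, and at each member of that class it replaces the leading constant of Loh's theorem by zero. By Theorem 2, this last convergence cannot be uniform.

## 5 Appendix

We use three published results.

(A) [Owen (1992).] If $F$ is bounded and measurable, then under Latin hypercube sampling $n^{-1/2}\sum_i\{F(X_i)-\int F\}$ converges in distribution to a centred normal law with variance $\operatorname{Var}F-\sum_j\operatorname{Var}E(F\mid x_j)$.

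(B) [The van Trees inequality; Gill and Levit (1995).] Let the parameter $\mu$ of a smooth model with Fisher information $\mathcal I_n(\mu)$ have a smooth prior density on a compact interval. Suppose that this density vanishes at the endpoints and has finite Fisher information $\mathcal I_0$. Then $E\{T-\kappa(\mu)\}^2\ge\{E\kappa'(\mu)\}^2/\{E\mathcal I_n(\mu)+\mathcal I_0\}$ for every estimator $T$ and smooth $\kappa$.

(C) [van der Vaart and Wellner (1996), Theorem 3.11.5.] Suppose that for each real $s$, under $P_{n,0}$,
$$\log(dP_{n,s}/dP_{n,0})=s\Delta_n-s^2\mathcal I/2+o_p(1),$$
where $\Delta_n$ converges in distribution to $N(0,\mathcal I)$ and $\mathcal I>0$. Suppose also that $n^{1/2}\{\kappa_n(s)-\kappa_n(0)\}\to s\dot\kappa$. Then all estimators $T_n$ satisfy
$$\sup_\Lambda\liminf_n\max_{s\in\Lambda}nE_{n,s}\{T_n-\kappa_n(s)\}^2\ge\dot\kappa^2/\mathcal I,$$
the supremum being over finite sets $\Lambda$.

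PROOF OF THEOREM 1. Write $K_{ij}=K(U_i-U_j)$ and $\bar g(u)=\int K(u-v)g(v)\,dv$. We have $\int_0^1K=1$, $\int_0^1K^2=n/(2m)$ and $|g|,|\bar g|\le S^{1/2}$. Since $K(u-v)=0$ when $u$ and $v$ share a stratum, for bounded $H$

$$n^{-2}\sum_{i\ne j}EK_{ij}^pH(U_i,U_j)=\iint K^p(u-v)H(u,v)\,du\,dv,\qquad p=1,2.\tag{8}$$

Extend $g$ periodically. For $|t|\le h$ we have $\int_0^1[g(u+t)-g(u)]^2du\le w$, because the part that wraps around contributes at most $4Sh$. Hence $\beta\le w/2$, and by Jensen's inequality $\|\bar g-g\|^2\le w$. If $g_q$ denotes the average of $g$ over the intervals $[(i-1)/q,i/q)$, then

$$\|g-g_q\|^2=\frac q2\sum_{i=1}^q\iint_{[(i-1)/q,\,i/q)^2}[g(u)-g(v)]^2du\,dv\le\omega_f^2(1/q).\tag{9}$$

Put $\hat g_i=n^{-1}\sum_{j\ne i}K_{ij}g(U_j)$. Then $\hat\theta_{n,m}=n^{-1}\sum_iG(X_i)+T_1+T_2+T_3$, where

$$T_1=n^{-2}\sum_{i\ne j}K_{ij}g(U_i)g(U_j),\qquad T_2=\frac2n\sum_i[\hat g_i-g(U_i)]r(X_i),\qquad T_3=n^{-2}\sum_{i\ne j}K_{ij}r(X_i)r(X_j).$$

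By (8), $ET_1=\theta-\beta$. The Hoeffding decomposition for the independent $U_i$ gives

$$\operatorname{Var}T_1\le\frac4{n^2}\sum_i\operatorname{Var}\{g(U_i)\bar g(U_i)\}+\frac2{n^4}\sum_{i\ne j}EK_{ij}^2g^2(U_i)g^2(U_j)\le\frac4n\|g\bar g-g_n^2\|^2+\frac{S^2}{mn}.$$

Here we used that $g_n$ is constant on each stratum. By (9),
$$\|g\bar g-g_n^2\|\le S^{1/2}(\|\bar g-g\|+2\|g-g_n\|)\le3(Sw)^{1/2}.$$

Given $U_i$, the variable $\hat g_i$ is a sum of independent terms, with mean $\bar g(U_i)$ and variance at most $n^{-1}S\int K^2=S/(2m)$. Applying Lemma 2 below conditionally on $U_1,\dots,U_n$, we obtain

$$ET_2^2\le\frac{CS}{n^2}\sum_iE[\hat g_i-g(U_i)]^2\le\frac{CS}n\Big(w+\frac S{2m}\Big),\qquad ET_3^2\le\frac{CS^2}{n^4}\sum_{i\ne j}EK_{ij}^2\le\frac{CS^2}{mn}.$$

This proves (4).

Since $\int G\,dz=0$, the average $n^{-1}\sum_iG(X_i)$ has mean zero. By Lemma 1 below and (3), its variance differs from $\sigma_n^2(f)/n$ by at most $S^2/\{n(n-1)\}\le Sw/n$. Now (5) follows from (4) and Minkowski's inequality. □

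The first lemma is a finite sample form of the variance formula of Stein (1987). Let $\delta_n(s,t)=1$ if $s$ and $t$ share a stratum, and $\delta_n(s,t)=0$ otherwise.

**Lemma 1** *For $F\in L_2$ and $n\ge2$,*

$$\Big|n^{-1}\operatorname{Var}\sum_iF(X_i)-\operatorname{Var}F+\sum_{j=1}^d\operatorname{Var}E(F\mid\lfloor nx_j\rfloor)\Big|\le\frac{\operatorname{Var}F}{n-1}.$$

*In particular $\operatorname{Var}\{n^{-1}\sum_iF(X_i)\}\le\operatorname{Var}F/(n-1)$.*

PROOF. Let $E_j$ integrate out $x_j$, and let $P_j$ average over the strata of $x_j$. Before relabelling, two design points have joint density $\prod_j\frac n{n-1}\{1-\delta_n(x_j,y_j)\}$. This is the kernel of the operator $\prod_j\{E_j-(P_j-E_j)/(n-1)\}$.

For nonempty $A\subset\{1,\dots,d\}$ put $F_A=\prod_{j\in A}(P_j-E_j)\prod_{j\notin A}E_jF$. These are mutually orthogonal projections of $F-\int F$, and

$$n^{-1}\operatorname{Var}\sum_iF(X_i)=\operatorname{Var}F+(n-1)\sum_{A\ne\emptyset}(1-n)^{-|A|}\|F_A\|^2 .$$

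The singletons give the sum in the statement. The other sets contribute at most $\operatorname{Var}F/(n-1)$ in absolute value. □

**Lemma 2** *Let $n\ge4$. Suppose that $\int r_i(z)\,dz=0$ and $\int r_i^2(z)\,dz\le S$ for $1\le i\le n$, and put $W_i=r_i(Z_i)$. Then for all real $c_i$ and symmetric $a_{ij}$,*

$$E\Big(\sum_ic_iW_i\Big)^2\le CS\sum_ic_i^2,\qquad E\Big(\sum_{i\ne j}a_{ij}W_iW_j\Big)^2\le CS^2\sum_{i\ne j}a_{ij}^2 .$$

PROOF. We first show that, for distinct indices which we call $1,2,3,4$,

$$|EW_1W_2|\le\frac{CS}n,\quad EW_1^2W_2^2\le CS^2,\quad|EW_1^2W_2W_3|\le\frac{CS^2}n,\quad|EW_1W_2W_3W_4|\le\frac{CS^2}{n^2}.\tag{10}$$

The joint density of $p\le4$ of the $Z_i$ is a constant, bounded by $C$, times $\prod_l\prod_{i<j}\{1-\delta_n(z_{il},z_{jl})\}$. This gives the second bound.

For the others, expand the product. Each of the boundedly many terms defines a graph on the $p$ indices, with an edge $ij$ for each factor $\delta_n(z_{il},z_{jl})$. The term integrates to zero if some $r_i$ that appears to the first power sits at an isolated vertex. In the remaining terms we take absolute values, after which any edge may be discarded.

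The operator $D_l\varphi(z)=\int\delta_n(z_l,z_l')\varphi(z')\,dz'$ satisfies

$$\|D_l\varphi\|\le n^{-1}\|\varphi\|,\qquad\sup|D_l\varphi|\le n^{-1/2}\|\varphi\| .$$

The first inequality holds because $nD_l$ is a conditional expectation, and the second follows from the Cauchy–Schwarz inequality.

A single edge joining two first powers therefore contributes at most $S/n$, which gives the first bound in (10). For the third bound, the graph contains either the edge $23$ or both edges $12$ and $13$. In the latter case we apply the supremum bound twice. For the fourth, a graph on four vertices with none isolated contains two disjoint edges or a star with three edges. For the star we apply the supremum bound to two edges and the $L_2$ bound to the third. This proves (10).

The two expectations in the lemma are now at most

$$CS\Big\{\sum_ic_i^2+\frac1n\Big(\sum_i|c_i|\Big)^2\Big\}\quad\text{and}\quad CS^2\Big\{\sum_{i\ne j}a_{ij}^2+\frac1n\sum_i\Big(\sum_{j\ne i}|a_{ij}|\Big)^2+\frac1{n^2}\Big(\sum_{i\ne j}|a_{ij}|\Big)^2\Big\}.$$

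The Cauchy–Schwarz inequality completes the proof. □

PROOF OF COROLLARY 1. We have $n^{1/2}w\to0$ uniformly, so the first assertion follows from (3) and (5). By (4), it remains to show that $n^{-1/2}\sum_iG(X_i)$ converges in distribution to $N(0,\sigma^2(f))$. Apply (A) to truncations of $G$. By Lemma 1, the truncation error is small in $L_2$ uniformly in $n$. □

PROOF OF THEOREM 2. *Upper bound.* Put $B'=B_n+S/n$, $m=(A_n/B')^{2/3}$ and $c=(1+m)B'$. Then $m\le n^{1/3}$ and $c\to0$. Since $\Omega^2(h)\le(1+m)\Omega^2(1/n)$, we have $w\le4c$, and hence $|c-\beta|\le c$. By (3) and (5), the root mean squared error of $\hat\theta_{n,m}+c$ is at most

$$(A_n^2+c^2)^{1/2}+CA_nm^{-1/2}+o(A_n).$$

Now $B'-B_n=o(A_n)$ and
$$mB'=A_nm^{-1/2}=A_n^{2/3}B'^{1/3}\le A_n^{2/3}B_n^{1/3}+A_nn^{-1/6}.$$
This gives the upper bound in (6).

*Lower bounds.* We construct a prior on $f$. Let $\mu$ have a fixed density as in (B), symmetric on $[\mu_0-\epsilon,\mu_0+\epsilon]\subset(0,S^{1/2})$, where $\mu_0=(S/2)^{1/2}$. Let $J$ be uniform on $\{0,1\}$, the $\xi_i$ uniform on $\{-1,1\}$ and the $\zeta_i$ uniform on $[0,1)$. Take all of these independent of each other and of the design.

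Given $\psi:[0,1)\to[0,1]$ and $a=a_n\to0$, define for $u\in I_i$

$$g(u)=\mu+Ja\,\xi_i\,\psi(nu-i+1),\qquad f(u,z)=\begin{cases}S^{1/2}&\text{if }(z_1+\zeta_i)\bmod1<\{1+g(u)S^{-1/2}\}/2,\\-S^{1/2}&\text{otherwise.}\end{cases}$$

For large $n$ we have $|g|<S^{1/2}$, so $g$ is the regression function of $f$. Also $f^2=S$.

Each pair $(\xi_i,\zeta_i)$ affects exactly one observation. Given the design, $\mu$ and $J$, the $Y_i$ are therefore i.i.d., with $P(Y_i=S^{1/2})=(1+\mu S^{-1/2})/2$. It follows that $J$ is independent of $\mu$ and the data taken together, and that $\mathcal I_n(\mu)=n/(S-\mu^2)$.

With $V=a^2\int\psi^2$, we have

$$\theta=\mu^2+JV+2J\mu a\Big(n^{-1}\sum_i\xi_i\Big)\int\psi .$$

The last term has root mean square $O(an^{-1/2})=o(n^{-1/2})$. By the independence of $J$ and by (B), every estimator satisfies

$$E(\tilde\theta-\mu^2-JV)^2=E(\tilde\theta-V/2-\mu^2)^2+\frac{V^2}4\ge(1-o(1))\frac{2S\{S-(\mu_0+\epsilon)^2\}}n+\frac{V^2}4 .$$

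Suppose that the prior gives probability $1-o(1/n)$ to a class $\mathcal F\subset\mathcal G_S$. We may restrict attention to estimators with values in $[0,S]$, so the exceptional event contributes $o(1/n)$ to the Bayes risk. Letting $n\to\infty$ and then $\epsilon\to0$ gives

$$R_n(\mathcal F)\ge(1-o(1))(S^2/n+V^2/4).\tag{11}$$

For (6), take $\psi=1$ and $2a^2(1+n^{-1/4})=\Omega^2(1/n)$. The function $\Gamma(t)=\int_0^{1-t}[g(u+t)-g(u)]^2du$ vanishes at $0$ and is linear between consecutive multiples of $1/n$. At these multiples,

$$\Gamma(l/n)=2Ja^2n^{-1}\sum_{i=1}^{n-l}(1-\xi_i\xi_{i+l}).$$

For each $l\ge1$ the products $\xi_i\xi_{i+l}$ are independent uniform signs. By Hoeffding's inequality, $\max_l\Gamma(l/n)\le\Omega^2(1/n)$ with probability at least $1-n\exp(-n^{1/2}/2)$. On this event
$$\Gamma(t)\le\Omega^2(1/n)\min(nt,1)\le\Omega^2(t)\quad\text{for all }t,$$
so that $f\in\mathcal G_{S,\Omega}$. Since $V^2/4\sim B_n^2$, (11) gives the lower bound in (6).

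For (7), take $S=M^{1/2}$, $a=Mn^{-\alpha}/2$ and $\psi(s)=\{2\min(s,1-s)\}^\alpha$. Within a stratum, $g$ has Hölder constant at most $2^{\alpha-1}M\le M$. Let $u,v$ lie in different strata, at distances $s,t$ from $n^{-1}\mathbb Z$. Then $s+t\le|u-v|$, and by concavity

$$|g(u)-g(v)|\le M\{(2s)^\alpha+(2t)^\alpha\}/2\le M|u-v|^\alpha .$$

Hence $f\in\mathcal F_{\alpha,M}$. Here $V=M^2n^{-2\alpha}/\{4(1+2\alpha)\}$, and (11) gives (7). The only properties of the design that we used are those named in the theorem. □

For Theorem 3 we need a uniform version of the classical lattice local limit theorem.

**Lemma 3** *Fix $c>0$ and a finite set $\mathcal V\subset\mathbb Z^\nu$ containing $0$ and the unit vectors. Let $V_1,\dots,V_n$ be independent and $\mathcal V$-valued, each taking every value with probability at least $c$. Put $\Sigma=n^{-1}\sum_i\operatorname{Cov}V_i$, and let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. Then the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, and*

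$$n^{\nu/2}P\Big(\sum_iV_i=y\Big)=\varphi_\Sigma\Big(n^{-1/2}\Big(y-\sum_iEV_i\Big)\Big)+o(1),$$

*uniformly over $y\in\mathbb Z^\nu$ and over all such laws.*

PROOF. Let $V_j'$ be an independent copy of $V_j$. The difference $V_j-V_j'$ is bounded and equals each unit vector with probability at least $c^2$. This gives the eigenvalue bounds. It also gives, for some $c'>0$,
$$1-|Ee^{\mathrm i\tau\cdot V_j}|^2\ge c^2\sum_l(1-\cos\tau_l)\ge c'|\tau|^2,\qquad\tau\in[-\pi,\pi]^\nu .$$

The characteristic function of $n^{-1/2}\sum_j(V_j-EV_j)$ is thus bounded in modulus by $\exp(-c'|\tau|^2/2)$ on $n^{1/2}[-\pi,\pi]^\nu$. By Taylor's formula it equals $\exp(-\tau'\Sigma\tau/2)+O(n^{-1/2})$ on bounded sets. Fourier inversion proves the lemma. □

PROOF OF THEOREM 3. We begin with attainment. For $\epsilon\le1$ and $f^*\in\mathcal N_\epsilon(f)$ we have $\omega_{f^*}(h)\le\omega_f(h)+h$, so Corollary 1 applies uniformly over $\mathcal N_\epsilon(f)$. Since $\sigma_n(f)$ is the norm of an orthogonal projection of $G$,
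$$|\sigma_n(f^*)-\sigma_n(f)|\le\|G^*-G\|\le6S^{1/2}\epsilon .$$
This gives the upper bound. For the lower bound we may assume that $\sigma(f)>0$, and we fix $\epsilon>0$.

*Step 1: a direction of perturbation.* Let $G_0=G-\sum_{j\ne k}E(G\mid x_j)$, so that $\int GG_0=\|G_0\|^2=\sigma^2(f)$. For an integer $q\ge2$, divide the range of $z$ into $N=q^{d-1}$ equal cubes. Label them by $b\in\{1,\dots,q\}^{d-1}$, and let $b(z)$ be the label of the cube containing $z$.

Average $r$ and $G_0$ over these cubes, and convolve periodically in $u$ with a smooth probability density. Call the results $\rho(u,b)$ and $\phi(u,b)$, and regard them also as functions of $x$ through $b=b(z)$. They are smooth in $u$. For all $u$, and for every coordinate $l$ and value $c$, they satisfy

$$\sum_b\rho(u,b)=\sum_b\phi(u,b)=0,\qquad N^{-1}\sum_b\rho^2(u,b)\le S,\qquad\int_0^1\sum_{b:\,b_l=c}\phi(v,b)\,dv=0.\tag{12}$$

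Take $q$ large enough and the smoothing density concentrated enough that $\phi\ne0$ and

$$\|\rho-r\|\le\epsilon/3,\qquad\Big(\int2g\rho\phi\Big)^2\Big/\|\phi\|^2\ge\sigma^2(f)-\epsilon.\tag{13}$$

Then choose $\gamma\in(0,1)$ with $2\gamma^{1/2}\sup|\rho|\le\epsilon/3$. These choices remain fixed as $n\to\infty$.

*Step 2: a submodel.* Let $b^{(n)}(z)$ have coordinates $\lceil q(\lfloor nz_l\rfloor+1)/n\rceil$. It depends only on the strata containing the coordinates of $z$. It agrees with $b(z)$ outside a set of measure $O(1/n)$, and this set contains $O(1)$ design points. For uniform $z$, its law $p_n$ is a product measure with $p_n(b)=N^{-1}+O(1/n)$.

Let $t=sn^{-1/2}$ with $s$ fixed and $n$ large. For uniform $z$, the fractional part of $nz_1$ is uniform and independent of $b^{(n)}(z)$. Using it as a randomizer, we can define a measurable label $\tilde b_t(u,z)$ which, given $u$ and $b^{(n)}(z)=b$, equals $b'$ with probability

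$$(1-\gamma)1\{b'=b\}+\{\gamma+t\phi(u,b')\}/N.\tag{14}$$

Its law given $u$ alone is
$$\tilde p_t(b'\mid u)=(1-\gamma)p_n(b')+\{\gamma+t\phi(u,b')\}/N=N^{-1}\{1+t\phi(u,b')+O(1/n)\}.$$

Put $f_t(u,z)=g(u)+\rho(u,\tilde b_t(u,z))$. By (12), its regression function is

$$g(u)+(1-\gamma)\sum_bp_n(b)\rho(u,b)+tN^{-1}\sum_b\rho(u,b)\phi(u,b).$$

The middle term and its derivative are $O(1/n)$. Also $\int f_t^2dz\le2S+o(1)$ uniformly in $u$, and $\tilde b_t(u,z)\ne b(z)$ on a set of measure at most $\gamma+O(1/n)$. Hence $f_t\in\mathcal N_\epsilon(f)$ for large $n$, and

$$n^{1/2}\{\theta(f_t)-\theta(f_0)\}\to s\int2g\rho\phi.\tag{15}$$

The observations (1) are a function, not depending on $t$, of the pairs $(U_i,\tilde b_i)$, where $\tilde b_i=\tilde b_t(X_i)$. It suffices to prove the bound when these pairs are observed.

*Step 3: the likelihood.* Write $b^i=b^{(n)}(Z_i)$. The fractional parts of the $nZ_{i1}$ are i.i.d. uniform and independent of all the $U_i$ and $b^i$. Given the latter, the $\tilde b_i$ are therefore independent with laws (14).

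Let $\nu=(d-1)(q-1)$, let $e(b)=(1\{b_l=c\})_{l\le d-1,\,c\le q-1}\in\mathbb Z^\nu$, and let $\bar e=\sum_bp_n(b)e(b)$. In each coordinate, independently, the $b^i$ form a uniformly random arrangement of labels with prescribed counts. Their joint law is thus that of i.i.d. draws from $p_n$ conditioned on $\sum_ie(b^i)=n\bar e$.

By Bayes' formula, the likelihood equals, up to a factor free of $t$,

$$H_t\prod_i\tilde p_t(\tilde b_i\mid U_i),\qquad H_t=P\Big(\sum_iV_i=n\bar e\Big).$$

In $H_t$ the data are held fixed and the $V_i$ are independent. The variable $V_i$ equals $e(\tilde b_i)$ with probability $\lambda_{t,i}$, and otherwise equals $e(b)$ with $b$ drawn from $p_n$. Writing $\phi_i=\phi(U_i,\tilde b_i)$, we have

$$\lambda_{t,i}=\frac{(1-\gamma)p_n(\tilde b_i)}{\tilde p_t(\tilde b_i\mid U_i)}=(1-\gamma)(1-t\phi_i)+O(1/n).$$

Since $\gamma>0$, Lemma 3 applies to the $V_i$. Moreover

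$$\sum_iEV_i-n\bar e=(1-\gamma)\sum_i\{e(\tilde b_i)-\bar e\}-(1-\gamma)t\sum_i\phi_i\{e(\tilde b_i)-\bar e\}+O(1).$$

Suppose now that the data are generated by $f_0$. Each of the two sums on the right is then a Latin hypercube sum of a bounded function whose integral is $O(1/n)$. For the second sum, this is a consequence of (12). By Lemma 1, both sums are $O_p(n^{1/2})$.

In Lemma 3, the argument of the normal density is therefore $O_p(1)$, and it changes by $o_p(1)$ between $0$ and $t$. The matrix $\Sigma$ changes by $O(n^{-1/2})$. Consequently $H_t/H_0\to1$ in probability. Lemma 1 also gives $n^{-1}\sum_i\phi_i^2\to\|\phi\|^2$ in probability. The log likelihood ratio of $t$ to $0$ is thus

$$s\Delta_n-s^2\|\phi\|^2/2+o_p(1),\qquad\Delta_n=n^{-1/2}\sum_i\phi_i .$$

*Step 4: the limit law.* Under $f_0$, write $\phi_i=(1-\gamma)\phi(U_i,b^i)+\varepsilon_i$. By (12) and (A), $n^{-1/2}\sum_i\phi(U_i,b^i)$ converges in distribution to $N(0,\|\phi\|^2)$, since replacing $b^i$ by $b(Z_i)$ changes only $O(1)$ terms.

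Given all the $U_i$ and $b^i$, the $\varepsilon_i$ are independent, bounded and centred. By Lemma 1, their average conditional variance converges in probability to $\{1-(1-\gamma)^2\}\|\phi\|^2$. Conditioning in the characteristic function of $\Delta_n$ now shows that $\Delta_n$ converges in distribution to $N(0,\|\phi\|^2)$.

By (C), (13) and (15), the lower limit of $n$ times the minimax risk over $\mathcal N_\epsilon(f)$ is at least $\sigma^2(f)-\epsilon$. Letting $\epsilon\to0$ proves Theorem 3. □

PROOF OF THEOREM 4. Let $f_q$, $g_q$ and $r_q$ be the averages of $f$, $g$ and $r$ over the $q^d$ cubes, and put $G_q=2g_qr_q$. We write $\ell_n$ for bounds that are $O((\log n)^C)$ uniformly over $\mathcal G_S$.

For large $n$ we have $|f_q|\le(Sq^{d-1})^{1/2}\le q^d$, so truncation does not increase the error of $\check f$. By Lemma 1, $E(\check f-f_q)^2\le\ell_n/n$ on each cube. Let $D_a$ be the value of $\check G-G_q$ on the cube $a$. As $\check f$ and $f_q$ are bounded by $q^d$, it follows that $ED_a^4\le\ell_n/n$.

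Put $\chi_a=1_a-\int1_a\,dz$. Since $\int(\check G-G_q)\,dz=0$, we have $\check G-G_q=\sum_aD_a\chi_a$. Lemma 2, applied given the $U_i$ to the off-diagonal part of $\{\sum_i\chi_a(X_i)\}^2$, gives $E\{n^{-1}\sum_i\chi_a(X_i)\}^4\le Cn^{-2}$. By the Cauchy–Schwarz and Minkowski inequalities, $n^{-1}\sum_i(\check G-G_q)(X_i)$ has root mean square at most $\ell_nn^{-3/4}$.

Combining this with (4) and Lemma 1 yields, uniformly over $\mathcal G_{S,\Omega}$,

$$\{nE(\check\theta_n-\theta)^2\}^{1/2}\le(1+o(1))\|G-G_q\|+o(1).$$

Finally $G-G_q=2(g-g_q)r+2g_q(r-r_q)$. By (9), the first term has norm at most $2S^{1/2}\Omega(1/q)$, which tends to zero. For fixed $f$, the second has norm at most $2S^{1/2}\|r-r_q\|$, which also tends to zero.

For the uniform bound, note that $g_qr_q$ is an orthogonal projection of $g_qr$. By (3) and (9),
$$\|2g_q(r-r_q)\|\le\|2g_qr\|\le S+2S^{1/2}\Omega(1/q).$$
This proves Theorem 4. □
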